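# The best and the worst balance criteria for cluster rerandomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster-randomized experiments often discard assignments that fail a covariate balance criterion. Existing theory compares particular criteria, or optimizes the criterion given information on the outcomes. We give comparisons that need no such information and hold for any number of covariates. First, quadratic forms are the best criteria. Every other criterion is dominated, for all potential outcomes at once, by a quadratic form with the same acceptance rate. Second, tiers of single covariates are essentially the worst convex criteria. If a symmetric convex criterion has acceptance rate $\alpha$, and the tiers giving the same asymptotic variances have acceptance rate $\alpha_{\rm T}$, then $\alpha\ge\alpha_{\rm T}^{C}$. The exponent is a constant when the variance reductions in different directions are polynomially comparable. For any convex criterion on $K$ covariates with $\alpha\le1/2$, it is at most of order $\{\log\log(K/\alpha)\}^2$. The proof combines optimal transport with a small-set expansion inequality for Hessians of convex functions.

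**Key words:** complete class; constrained randomization; convex influence; covariate balance; tiers of covariates

## 1. Introduction

A cluster-randomized experiment can leave the arms unbalanced even when it enrolls many individuals. Rerandomization addresses this by drawing assignments until one passes a balance criterion. Common criteria include the weighted Euclidean distance (Raab and Butcher, 2001), the Mahalanobis distance (Morgan and Rubin, 2012), tiers of covariates (Morgan and Rubin, 2015), and a separate threshold for each covariate (Moulton, 2004; Zhao and Ding, 2024). Each gives up assignments in exchange for precision, and the designer needs to know how the exchange depends on the criterion.

Lu et al. (2023) developed the design-based theory for cluster rerandomization and showed that a weighted Euclidean distance improves on tiers. Their comparison concerns the leading term of the variance as the acceptance rate tends to zero, and their weights depend on the potential outcomes. Liu et al. (2025) showed that a quadratic form minimizes the variance averaged over a given prior. Schindl and Branson (2024) compared quadratic forms with one another and noted that the comparison with other criteria remained unclear. None of these results limits how wasteful a general criterion can be.

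We identify both ends of the range. Theorem 1 shows that quadratic forms are exactly the admissible criteria. Theorem 2, our main result, shows that no symmetric convex criterion is much more restrictive, on the logarithmic scale, than the tiers achieving the same precision. It rests on a dimension-free inequality, Theorem 3, which is sharp up to a universal constant even at exponentially small acceptance rates.

Theorem 2 resembles the inequality of Šidák (1967), with the conditional covariance prescribed instead of the widths of the constraints. The closest earlier results come from convex geometry. The slicing theorem of Klartag and Lehec (2025) handles criteria that remove a fixed fraction of the variance in every direction, and we use it for that case. It says little when many covariates each receive a small reduction. For that case, De et al. (2022) proved an analog of the theorem of Kahn et al. (1988), and conjectured that the square root of a logarithm in their bound could be replaced by the logarithm. Theorem 3 has the full logarithm. More importantly for rerandomization, it replaces their factor $1-\alpha$ by $\log(1/\alpha)$.

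We use the following notation. For vectors, matrices and tensors, $\langle\cdot,\cdot\rangle$ is the entrywise inner product and $\|\cdot\|$ is its norm. The symbol $\preceq$ denotes the positive semidefinite order. Scalar functions act on symmetric matrices through their eigenvalues. The letter $\gamma$ denotes the standard normal measure or its density. The letters $C$ and $c$ denote positive universal constants that may change between occurrences. All proofs are in the appendix.

## 2. Notation and review for cluster rerandomization

A fixed number of $M$ clusters are assigned to treatment at random. Potential outcomes and covariates are fixed, and $\tau$ is the average treatment effect over individuals. Let $\hat\tau$ be an estimator of $\tau$, and let $\hat\tau_\star$ be the same estimator applied to $K$ covariates. We allow either the Horvitz–Thompson estimator with cluster-level covariates or the Hajek estimator with individual-level covariates. Under regularity conditions, Proposition 1 of Lu et al. (2023) gives

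$$
M^{1/2}\begin{pmatrix}\hat\tau-\tau\\ \hat\tau_\star\end{pmatrix}\ \xrightarrow{d}\ \mathcal N\left(0,\begin{bmatrix}V_{\tau\tau}&V_{\tau\star}\\ V_{\star\tau}&V_{\star\star}\end{bmatrix}\right).\tag{1}
$$

Define $R\ge0$ and a unit vector $\mu$ by $R\mu=V_{\tau\tau}^{-1/2}V_{\star\star}^{-1/2}V_{\star\tau}$.

A *criterion* is an even, almost everywhere continuous function $\phi:\mathbb R^K\to[0,1]$. An assignment is accepted with probability $\phi(M^{1/2}V_{\star\star}^{-1/2}\hat\tau_\star)$. We identify criteria that agree almost everywhere, and we identify a set with its indicator. A criterion is *convex* if it is a closed convex set $\mathcal B=-\mathcal B$. It is *quadratic* if it has the form $\{\eta:\eta^\top A\eta\le a\}$ with $0\ne A\succeq0$.

For $\eta\sim\mathcal N(0,I_K)$, define

$$
\alpha=E\phi(\eta),\qquad \Sigma=\alpha^{-1}E\{\phi(\eta)\eta\eta^\top\},\qquad \Delta=I_K-\Sigma .
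$$

We always assume $0<\alpha<1$. As in Li et al. (2018) and Lu et al. (2023), the continuous mapping theorem shows that the limit of $M^{1/2}(\hat\tau-\tau)$ under rerandomization is

$$
V_{\tau\tau}^{1/2}\{(1-R^2)^{1/2}\epsilon+R\mu^\top\eta_\phi\}.
$$

Here $\eta_\phi$ has density $\phi\gamma/\alpha$, and $\epsilon$ is an independent standard normal variable. The variance of this limit is

$$
V_{\tau\tau}(1-R^2+R^2\mu^\top\Sigma\mu)=V_{\tau\tau}(1-R^2\mu^\top\Delta\mu).\tag{2}
$$

The designer controls $\alpha$ and $\Delta$, while the potential outcomes determine $R$ and $\mu$. We call the eigenvalues $\delta_1\ge\cdots\ge\delta_K$ of $\Delta$ the *variance reductions*. For a convex criterion they lie in $[0,1)$.

## 3. Cluster rerandomization using quadratic forms

For $0\ne A\succeq0$, let $\mathcal D(A)$ be the quadratic criterion with matrix $A$ and acceptance rate $\alpha$. Define

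$$
m_\alpha(A)=E\{\eta^\top A\eta\mid\eta\in\mathcal D(A)\}.
$$

Theorem 1 below converts any criterion into a quadratic one that is at least as good.

**Theorem 1.** *Let $\phi$ have acceptance rate $\alpha$ and matrix $\Sigma$. The function $m_\alpha$ is concave. Let $A$ maximize it subject to $A\succeq0$ and $\operatorname{tr}(A\Sigma)=1$, and let $\kappa$ be the maximum.*

*(i) The matrix $\Sigma_A$ of $\mathcal D(A)$ satisfies $\Sigma_A\preceq\kappa\Sigma$. Moreover, $\kappa\le1$, with strict inequality unless $\phi$ is quadratic.*

*(ii) If $\Sigma$ is diagonal, then $A$ can be chosen diagonal.*

*(iii) If $\phi$ is quadratic, no other criterion with acceptance rate $\alpha$ has a matrix $\Sigma'\preceq\Sigma$.*

By (2), a criterion that is not quadratic can be strictly improved for every population with $R>0$. The improvement is computed from the criterion alone. The proof applies the complete class argument of Wald (1950) to the Bayes rules of Liu et al. (2025).

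With orthogonalized covariates, tiers define a product of Euclidean balls. Such a product has diagonal $\Sigma$, and it is not quadratic if it has at least two factors. This gives Corollary 1.

**Corollary 1.** *Under regularity conditions with orthogonalized covariates, consider at least two tiers with finite thresholds. Some weighted Euclidean distance has the same acceptance rate and a strictly smaller asymptotic variance for all potential outcomes with $R>0$.*

Unlike Theorem 5 of Lu et al. (2023), Corollary 1 holds at every acceptance rate and uses one set of weights for all outcomes.

## 4. Comparison with tiers of covariates

### 4.1. The acceptance rate of a convex criterion

Every $\delta\in[0,1)$ is the variance reduction of a unique interval $[-r(\delta),r(\delta)]$, where $r(0)=\infty$. Define

$$
p(\delta)=-\log\operatorname{pr}\{|\epsilon|\le r(\delta)\}.
$$

Integration by parts gives $\delta=2r\gamma(r)/\operatorname{pr}(|\epsilon|\le r)$. Hence $p(\delta)\sim\delta/\{2\log(1/\delta)\}$ as $\delta\to0$, and $p(\delta)\sim-\frac12\log(1-\delta)$ as $\delta\to1$. By continuity,

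$$
c\,\frac{-\log(1-\delta)}{\log(e/\delta)}\le p(\delta)\le C\,\frac{-\log(1-\delta)}{\log(e/\delta)}.\tag{3}
$$

Given a convex criterion, let $u_1,\ldots,u_K$ be orthonormal eigenvectors of $\Delta$. Its *matching tiers* accept when $|u_k^\top\eta|\le r(\delta_k)$ for every $k$, so that each orthogonalized covariate forms its own tier. They have the same $\Delta$, and hence the same asymptotic variance for all potential outcomes. Their acceptance rate is

$$
\alpha_{\rm T}=\exp\Big\{-\sum_{k=1}^Kp(\delta_k)\Big\}.
$$

**Theorem 2.** *Consider any convex criterion on any number of covariates.*

*(i) If $\delta_K\ge(\delta_1/2)^a$ for some $a\ge1$, then*

$$
\log(1/\alpha)\le C_a\log(1/\alpha_{\rm T}),
$$

*where $C_a$ depends only on $a$.*

*(ii) If $\alpha\le1/2$, then, with no condition on the variance reductions,*

$$
\log(1/\alpha)\le C\,[\log\{e+\log(K/\alpha)\}]^2\,\log(1/\alpha_{\rm T}).
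$$

Part (i) includes every criterion with equal variance reductions, at every acceptance rate. Convexity is needed, because a thin spherical shell can have $\Delta=0$ and arbitrarily small $\alpha$.

There is no comparable inequality in the opposite direction. Fix $\alpha$ and let $K$ grow. The Mahalanobis distance has variance reductions of order $K^{-1/2}$, so its matching tiers have $\log(1/\alpha_{\rm T})$ of order $K^{1/2}/\log K$. Equal thresholds on the separate covariates achieve only $\{2+o(1)\}\log(1/\alpha)(\log K)/K$ at rate $\alpha$. By Theorems 1 and 2, these are the largest and smallest possible orders for convex criteria with equal reductions.

The main case of Theorem 2(i) follows from Theorem 3 below.

**Theorem 3.** *Every convex criterion with $\delta_1\le1/2$ satisfies*

$$
\sum_{k=1}^K\delta_k\ \ge\ c\,\log(1/\alpha)\,\log\left(\frac{e\sum_k\delta_k}{\sum_k\delta_k^2}\right)\ \ge\ c\,\log(1/\alpha)\log(e/\delta_1).
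$$

By (3), every cube with $\delta_1\le1/2$ attains this bound up to a universal constant. The first inequality has the form of the Boolean inequality of Falik and Samorodnitsky (2007), while Theorem 2 parallels Talagrand (1994).

**Remark 1.** De et al. (2022) call $2^{-1/2}\alpha u^\top\Delta u$ the convex influence of the direction $u$. In our notation, their Theorem 26 gives

$$
\sum_k\delta_k\ge c(1-\alpha)\big[\log\{(1-\alpha)/\delta_1\}\big]^{1/2}
$$

when $\delta_1\le(1-\alpha)/10$. For fixed $\delta_1$, this bound stays bounded as $\alpha\to0$, whereas that of Theorem 3 grows at the optimal rate.

### 4.2. Prior knowledge on covariate importance

Suppose that $R^2\mu\mu^\top$ has prior mean $\operatorname{diag}(\pi_1,\ldots,\pi_K)$. By (2), the expected fraction of variance removed is $\sum_k\pi_k\Delta_{kk}$. We call this the *gain*.

**Corollary 2.** *Fix any norm $\|\cdot\|_*$ on $\mathbb R^K$, any $\pi_1,\ldots,\pi_K\ge0$, and any $\alpha$. There is a matrix $A$ such that $\{\eta:\|A\eta\|_*\le1\}$ has acceptance rate $\alpha$ and gain at least $c$ times that of every criterion $\{|\eta_k|\le r_k\text{ for all }k\}$ with acceptance rate $\alpha$.*

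Thus every suitably weighted norm does as well as the best single-covariate tiers, up to a universal factor.

### 4.3. An inequality for Hessians

To prove Theorem 3, we transport the normal distribution to its restriction to the acceptance region. The displacement is the gradient of a convex function. The key step shows that its Hessian has little correlation under noise when its mean is small.

Let $x$ and $x_t$ be jointly standard normal vectors with cross-covariance $tI_K$. For a matrix-valued function $H$, define

$$
q_H(t)=E\langle H(x),H(x_t)\rangle.
$$

**Proposition 1.** *Let $H\not\equiv0$ be the Hessian of a twice continuously differentiable function. Suppose that $0\preceq H\preceq I_K$ and $\operatorname{tr}EH(x)\le D$. Then*

$$
\frac{q_H(1/4)}{eD}\le\left\{\frac{\|EH(x)\|^2}{eD}\right\}^{c}.
$$

For scalar functions this follows from hypercontractivity. It fails for general matrix-valued functions: $H(x)=xx^\top/\|x\|^2$ has trace one and $\|EH\|^2=1/K$, yet $q_H(t)\to t^2$ as $K\to\infty$. The proof must therefore use the symmetry of higher derivatives.

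**Remark 2.** We have not removed the iterated logarithm from Theorem 2(ii), and our constants are too crude for numerical use. The comparisons concern the asymptotic variance (2). The inequalities are uniform in $K$ and $\alpha$, but (2) is a limit as $M\to\infty$ with the criterion fixed.

## Appendix: Proofs

### A.1. Regularity conditions and preliminary results

The regularity conditions are those of Lu et al. (2023). We use only (1), with $V_{\tau\tau}>0$ and $V_{\star\star}$ nonsingular.

Throughout, $x\sim\mathcal N(0,I_K)$, and

$$
\Lambda=\log(1/\alpha),\qquad \Lambda_{\rm T}=\log(1/\alpha_{\rm T}),\qquad D=\operatorname{tr}\Delta.
$$

We use Hermite expansions, the Gaussian Poincaré and concentration inequalities, Anderson's inequality, and log-concavity of $\gamma$ (Bogachev, 1998). We also use the following results.

**(F1)** For symmetric $n\times n$ matrices $T_k$ and independent centered normal variables $\zeta_k$, let $Y=\sum_k\zeta_kT_k$. If $EY^2\preceq s^2I$, then $E\operatorname{tr}e^{tY}\le ne^{t^2s^2/2}$ (Tropp, 2012).

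**(F2)** For a convex criterion $\mathcal B$, the Brenier map $S$ from $\gamma$ to $\gamma(\cdot\mid\mathcal B)$ is the gradient of an even convex function. It is a smooth diffeomorphism onto an open subset of $\mathcal B$ (Cordero-Erausquin and Figalli, 2019). It satisfies $0\prec\nabla S\preceq I$ (Caffarelli, 2000).

**(F3)** An even log-concave density $g$ on $\mathbb R^K$ with covariance $\Sigma$ satisfies $g(0)\det(\Sigma)^{1/2}\le C^K$. This is the theorem of Klartag and Lehec (2025), in the equivalent form of Ball (1988).

**(F4)** A bounded set $\mathcal C\subset\mathbb R^K$ contains an $\varepsilon$-net whose log-cardinality is at most $C\varepsilon^{-2}(E\sup_{u\in\mathcal C}u^\top x)^2$. A polynomial $P$ of degree at most $d$ satisfies $(E|P(x)|^s)^{1/s}\le s^{d/2}\{EP(x)^2\}^{1/2}$ for $s\ge2$. These are Sudakov's inequality and hypercontractivity (Ledoux and Talagrand, 1991; Janson, 1997).

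### A.2. Proof of Theorem 1

Let $\mathcal V$ be the set of matrices $\alpha^{-1}E\{\phi'(\eta)\eta\eta^\top\}$, where $\phi'$ is even and measurable, takes values in $[0,1]$, and has mean $\alpha$. This set is convex. It is compact by weak-star compactness.

If $a$ is the threshold of $\mathcal D(A)$, then

$$
E[\{\phi'(\eta)-1_{\mathcal D(A)}(\eta)\}(\eta^\top A\eta-a)]\ge0.
$$

The integrand is nonnegative, and equality requires $\phi'=1_{\mathcal D(A)}$ almost everywhere. Thus $m_\alpha(A)=\min_{\Sigma'\in\mathcal V}\operatorname{tr}(A\Sigma')$, and $\mathcal D(A)$ is the only minimizing criterion. This proves concavity and (iii).

Since $\Sigma\succ0$, the set $\mathcal A=\{A\succeq0:\operatorname{tr}(A\Sigma)=1\}$ is compact and convex. The minimax theorem gives $\Sigma^*\in\mathcal V$ with $\operatorname{tr}(A'\Sigma^*)\le\kappa$ for all $A'\in\mathcal A$. Taking $A'$ of rank one gives $\Sigma^*\preceq\kappa\Sigma$. Taking $A'=A$ and using uniqueness gives $\Sigma^*=\Sigma_A$.

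Also, $\kappa\le\operatorname{tr}(A\Sigma)=1$, and equality forces $\phi=1_{\mathcal D(A)}$. This proves (i).

If $\Sigma$ is diagonal, both $\mathcal A$ and $m_\alpha$ are invariant under sign changes of the coordinates. Averaging a maximizer over these changes proves (ii). ∎

### A.3. Proof of Proposition 1

Lemma 1 below is the main step. Its essential feature is that the first coefficient is smaller than one. Sorting a third-order tensor by spectral levels is familiar from stochastic localization (Guan, 2024). The treatment of crossing contractions is in the spirit of Bandeira et al. (2023).

**Lemma 1.** *Let $\zeta\sim\mathcal N(0,vI_K)$ with $0<v\le2$, and let $X$ be a random symmetric matrix with $0\preceq X\preceq I$. Define*

$$
H=EX,\qquad T_{ijk}=E(X_{ij}\zeta_k),\qquad \Psi_{ijkl}=E\{X_{ij}(\zeta_k\zeta_l-v1_{k=l})\}.
$$

*If $T$ and $\Psi$ are symmetric in all their indices, then for every $\theta\in(0,1]$,*

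$$
\|T\|^2\le0.95\,\|H\|\|\Psi\|+C\{\log(e/\theta)\|H\|^2+\theta\operatorname{tr}H\}.
$$

*Proof.* Let $\rho_{ii'}=\sum_{j,k}T_{ijk}T_{i'jk}$. Rotate so that $\rho=\operatorname{diag}(\sigma_i^2)$. Discard coordinates with $\sigma_i=0$, which preserves the left side and does not increase the right side.

Bessel's inequality gives $\sigma_i^2\le v\sum_jEX_{ij}^2\le2$. Define the *level* $n(i)\ge0$ as the integer with

$$
2^{-n(i)}\le\sigma_i<2^{1-n(i)}.
$$

Put $\beta=0.01$, $m=9$ and $\xi=0.001$, so that $2\cdot4^{-m}/\beta\le\xi$. Define

$$
B_{ijk}=T_{ijk}\,1[n(k)>\max\{n(i),n(j)\}+m],\qquad b=\|B\|^2,\qquad w=\sum_{|n(i)-n(j)|\le m}\ \sum_kT_{ijk}^2.
$$

In any triple, either the largest level exceeds both others by more than $m$, or two levels differ by at most $m$. By symmetry of $T$,

$$
\|T\|^2\le3b+3w.\tag{4}
$$

*Step 1: bounding $w$.* For $n\ge0$, let $J_n=\{i:n\le n(i)\le n+m\}$. Let $X_n$ be the corresponding principal submatrix of $X$, and let $Y_n=\sum_k\zeta_k(T_{ijk})_{i,j\in J_n}$. Then

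$$
w\le\sum_nE\langle X_n,Y_n\rangle.
$$

The matrix $EY_n^2$ is bounded above by $v$ times the corresponding submatrix of $\rho$. It is therefore bounded by $s_n^2I$, where $s_n=3\cdot2^{-n}$.

For $a\ge1$, use $y_+\le(s_n/a)e^{ay/s_n}$ and (F1) to obtain

$$
E\operatorname{tr}(Y_n-as_nI)_+\le|J_n|s_ne^{-a^2/2}.
$$

Since $0\preceq X_n\preceq I$, writing $h_i=H_{ii}$ gives

$$
E\langle X_n,Y_n\rangle\le s_n\sum_{i\in J_n}(ah_i+e^{-a^2/2}).
$$

Take $a^2=2\log(2^n/\varepsilon)$, where $3(m+1)4^m\varepsilon=\beta/2$. Each $i$ belongs to at most $m+1$ sets $J_n$. For these sets, $2^{-n}\le2^m\sigma_i$ and $2^n\le2/\sigma_i$. Therefore

$$
w\le\frac\beta2\|T\|^2+C\sum_ih_i\sigma_i\big[\log\{2/(\varepsilon\sigma_i)\}\big]^{1/2}.
$$

If $\sigma_i\ge h_i$, replace $\sigma_i$ by $h_i$ inside the logarithm and use the inequality of arithmetic and geometric means. If $\sigma_i<h_i$, use that $\sigma[\log\{2/(\varepsilon\sigma)\}]^{1/2}$ increases on $(0,1]$. These bounds give

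$$
w\le\beta\|T\|^2+C\sum_ih_i^2\log(e/h_i).
$$

Because $h^2\log(e/h)\le h^2\log(e/\theta)+\theta h$, we obtain

$$
w\le\beta\|T\|^2+C\{\log(e/\theta)\|H\|^2+\theta\operatorname{tr}H\}.\tag{5}
$$

*Step 2: a normalization of $B$.* View $B$ as a matrix with row index $i$ and column index $(j,k)$. Define

$$
A=(BB^\top+\beta\rho)^{1/2},\qquad Z=A^{-1}B,\qquad N=B^\top A^{-1}B=B^\top Z=Z^\top B.
$$

Then $\|A\|^2=b+\beta\|T\|^2$. Since $0\preceq A^{-1/2}BB^\top A^{-1/2}\preceq A$, we also have $\|N\|\le\|A\|$.

We claim that, for every vector $u$,

$$
\sum_{i,j}\Big(\sum_kZ_{ijk}u_k\Big)^2\le\xi\|u\|^2.\tag{6}
$$

Use $A^{-2}\preceq(\beta\rho)^{-1}$, and group the pairs $(i,j)$ by $n=\max\{n(i),n(j)\}$. The left side of (6) is at most

$$
\beta^{-1}\sum_{n\ge0}4^n\sum_{i,j}\Big(\sum_{k:\,n(k)>n+m}T_{ijk}u_k\Big)^2
=\beta^{-1}\sum_k\sigma_k^2u_k^2\sum_{0\le n<n(k)-m}4^n.
$$

This is at most $2\cdot4^{-m}\|u\|^2/\beta$, which proves (6).

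Consequently, contracting the third index of $Z$ with any one index of $B$ gives a tensor of norm at most $(\xi b)^{1/2}$. The matrix $W_{kk'}=\sum_{i,j}B_{ijk}Z_{ijk'}$ also satisfies $\|W\|\le(\xi b)^{1/2}$.

*Step 3: symmetrizing $N$.* View $N$ as a tensor with four indices, and let $\bar N$ be its average over all index permutations. Then

$$
\|\bar N\|^2=\frac1{24}\sum_{\pi}\ \sum_{a_1,\ldots,a_4}N_{a_1a_2a_3a_4}\,N_{a_{\pi(1)}a_{\pi(2)}a_{\pi(3)}a_{\pi(4)}}.
$$

Represent the first factor by arrows $1\to2$ and $3\to4$. Represent the second by arrows $\pi(1)\to\pi(2)$ and $\pi(3)\to\pi(4)$. A summand vanishes unless the level strictly increases along every arrow.

Two permutations reproduce the first pair of arrows, and each contributes $\|N\|^2$. A permutation that creates a directed cycle contributes zero. In every remaining case, the arrows form the sides of a square, alternate between the two factors, and contain no directed cycle.

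In such a square, we can select one arrow from each factor so that their heads are opposite corners. To see this, take a corner $P$ with two incoming arrows. These belong to different factors. If the opposite corner has an incoming arrow, pair that arrow with the arrow into $P$ from the other factor. Otherwise, select the two arrows leaving the opposite corner.

Write each factor as $B^\top Z$ or $Z^\top B$, placing $Z$ on the selected arrow. At each selected head, the other incident arrow is unselected, because no side joins opposite corners. Summing over the index at that head therefore contracts the third index of $Z$ with an index of $B$.

The two resulting tensors each have norm at most $(\xi b)^{1/2}$. The sum over the four remaining indices is their inner product, so the contribution is at most $\xi b$ in absolute value. It follows that

$$
\|\bar N\|^2\le(1/12+\xi)\|A\|^2.\tag{7}
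$$

*Step 4: using positivity.* Define a random matrix by $Q_{ki}=\sum_j(A^{-1/2}B)_{ijk}\zeta_j$. Symmetry of $T$ and $\Psi$ gives

$$
E\operatorname{tr}(A^{1/2}XQ)=b,\qquad E\operatorname{tr}(Q^\top XQ)=\langle\Psi,\bar N\rangle+v\langle H,W\rangle.
$$

Since $X\succeq0$, the Cauchy–Schwarz inequality and (7) yield

$$
b^2\le\langle H,A\rangle\{\langle\Psi,\bar N\rangle+v\langle H,W\rangle\}
\le\|A\|^2\{(1/12+\xi)^{1/2}\|H\|\|\Psi\|+\|H\|^2\}.
$$

Moreover, $b^2/\|A\|^2\ge b-\beta\|T\|^2$. Combining this with (4) and (5) gives

$$
(1-6\beta)\|T\|^2\le3(1/12+\xi)^{1/2}\|H\|\|\Psi\|+C\{\log(e/\theta)\|H\|^2+\theta\operatorname{tr}H\}.
$$

The lemma follows because $3(1/12+\xi)^{1/2}/(1-6\beta)<0.95$. ∎

*Proof of Proposition 1.* Write $q=q_H$. For $0\le t\le1/2$, let

$$
H_t(y)=EH\{y+(1-t)^{1/2}x\}.
$$

Its spatial derivatives are bounded. They are fully symmetric because $H$ is a Hessian. Along Brownian motion, $H_t$ and $\nabla H_t$ are martingales. Thus, for $y\sim\mathcal N(0,tI)$,

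$$
q(t)=E\|H_t(y)\|^2,\qquad q'(t)=E\|\nabla H_t(y)\|^2,\qquad q''(t)=E\|\nabla^2H_t(y)\|^2.
$$

In particular, $0<\|EH\|^2=q(0)\le q(t)\le D$.

For fixed $y$, apply Lemma 1 with

$$
X=H\{y+(1-t)^{1/2}x\},\qquad \zeta=(1-t)^{-1/2}x,\qquad \theta=q(t)/D.
$$

Gaussian integration by parts identifies its three tensors with $H_t(y)$, $\nabla H_t(y)$ and $\nabla^2H_t(y)$. Averaging over $y$ and applying the Cauchy–Schwarz inequality gives, for a universal $C_0\ge1$,

$$
q'\le0.95(qq'')^{1/2}+C_0\,q\log(eD/q).\tag{8}
$$

Set $g=q'/q$ and $f=\log(eD/q)\ge1$. The function $f$ is nonincreasing. Whenever $g\ge100C_0f$, inequality (8) gives $0.99g\le0.95(g'+g^2)^{1/2}$, and hence $g'\ge g^2/12$.

Suppose that $g>100C_0f$ at some $t_0\le1/4$. This inequality then persists, because $g$ increases and $f$ does not. The function $1/g$ starts below $0.01$ and has derivative at most $-1/12$. It must reach zero before $t=1/2$, which is impossible.

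Therefore $-f'=g\le100C_0f$ on $[0,1/4]$. This gives $f(1/4)\ge e^{-25C_0}f(0)$, as required. ∎

### A.4. Proof of Theorem 3

Let $S$ be the map in (F2), and define

$$
G=\nabla S,\qquad F(x)=x-S(x),\qquad H=I-G,\qquad U=-\log G.
$$

Then $F=\nabla\psi$ for an even convex function $\psi$ with $\psi(0)=0$, and $H=\nabla^2\psi$. The change of variables formula $\gamma(S)\det G=\alpha\gamma(x)$ reads

$$
\Lambda=(\|S\|^2-\|x\|^2)/2-\log\det G.\tag{9}
$$

In particular, $0\le\operatorname{tr}U\le\Lambda+\|x\|^2/2$, so $U$ has all moments.

The derivative estimate in Lemma 2 is a form of an inequality of Kolesnikov (2013). We include a proof that allows a hard acceptance boundary.

**Lemma 2.** *For every convex criterion, $0\preceq EH\preceq\Delta$. For every unit vector $u$,*

$$
E\|\partial_uH\|^2\le E\|\partial_uU\|^2\le u^\top\Delta u.
$$

*Proof.* Let $S_\pm=S(x\pm su)$ and $G_\pm=G(x\pm su)$. The map $(S_++S_-)/2$ is injective and takes values in $\mathcal B$, so its image has Gaussian measure at most $\alpha$.

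Change variables in this measure, and apply (9) at $x\pm su$. This gives $Ee^{Y_s}\le e^{s^2/2}$, where

$$
Y_s=\frac{\|S_+-S_-\|^2}8+\log\det\frac{G_++G_-}2-\frac{\log\det G_++\log\det G_-}2\ge0.
$$

Jensen's inequality gives $EY_s\le s^2/2$. Divide by $s^2/2$ and apply Fatou's lemma as $s\to0$:

$$
E\|Gu\|^2+E\operatorname{tr}\{(G^{-1}\partial_uG)^2\}\le1.
$$

The Poincaré inequality gives $u^\top\Sigma u\le E\|Gu\|^2\le u^\top(EG)u$. Hence $EH\preceq\Delta$ and

$$
E\operatorname{tr}\{(G^{-1}\partial_uG)^2\}\le u^\top\Delta u.
$$

In an eigenbasis of $G$, with eigenvalues $g_i$, differentiating the logarithm multiplies $(\partial_uG)_{ij}$ by $(\log g_i-\log g_j)/(g_i-g_j)$. This factor, interpreted by continuity when $g_i=g_j$, lies between $1$ and $(g_ig_j)^{-1/2}$. Both derivative bounds follow. ∎

For any smooth odd map $\tilde S$ with symmetric Jacobian $0\prec\tilde G\preceq I$, integration by parts and the Poincaré inequality for $\tilde S-x$ give

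$$
E\left\{\frac{\|\tilde S\|^2-\|x\|^2}2-\log\det\tilde G\right\}
\le E\operatorname{tr}\left\{\tilde G-I-\log\tilde G+\frac{(I-\tilde G)^2}2\right\}.\tag{10}
$$

*Proof of Theorem 3.* For $u\ge0$ and $h=1-e^{-u}$, we use the elementary bounds

$$
u-h+h^2/2\le\min(u,u^2),\qquad u^2/h\le u+u^2\le h+3u^2/2,\tag{11}
$$

with ratios defined by continuity at zero.

We first bound $E\|U\|^2$. Put $\bar U=EU$. Since $EH\preceq I/2$,

$$
\|\bar U\|^2=E\langle H^{-1/2}U,H^{1/2}\bar U\rangle\le\{E\operatorname{tr}(U^2H^{-1})\}^{1/2}\,2^{-1/2}\|\bar U\|.
$$

By (11), $\|\bar U\|^2\le D/2+3E\|U\|^2/4$. The Poincaré inequality and Lemma 2 give $E\|U\|^2\le D+\|\bar U\|^2$. Therefore

$$
E\|U\|^2\le6D.\tag{12}
$$

Define

$$
\ell=\log(eD/\|\Delta\|^2)\ge1,\qquad X=\min(U,\ell),\qquad \nu=E\|X\|^2.
$$

We have $\min(u,u^2)\le\min(u,\ell)^2+u^2/\ell$. Equations (9)–(12) thus imply

$$
\Lambda\le\nu+6D/\ell.\tag{13}
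$$

It remains to bound $\nu$. Truncating eigenvalues is a contraction in Frobenius norm, so $E\|\nabla X\|^2\le D$.

Let $w_d$ be the squared $L^2$ norm of the degree-$d$ Hermite component of $X$. Then $\sum_dw_d=\nu$ and $\sum_ddw_d\le D$. By Jensen's inequality,

$$
q_X(1/4)=\sum_d4^{-d}w_d\ge\nu\,4^{-D/\nu}.
$$

On the other hand, $0\preceq X\preceq2\ell H$ and $\|EH\|\le\|\Delta\|$. Proposition 1 gives

$$
q_X(1/4)\le4\ell^2q_H(1/4)\le CD\ell^2e^{-c\ell}.
$$

For $z=D/\nu$, these inequalities imply $e^{-3z}\le4^{-z}/z\le C\ell^2e^{-c\ell}$. Hence $z\ge c\ell$ once $\ell$ exceeds a universal constant. For smaller $\ell$, the same conclusion follows from $z\ge1/6$, which holds by (12).

Substituting in (13) gives $\Lambda\le CD/\ell$. The second inequality of the theorem follows from $\|\Delta\|^2\le\delta_1D$. ∎

### A.5. Proof of Theorem 2

*Part (i).* If $\delta_1\le1/2$, then $\log(e/\delta_k)\le2a\log(e/\delta_1)$ for every $k$. Theorem 3 and (3) give $\Lambda\le Ca\Lambda_{\rm T}$.

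If $\delta_1>1/2$, apply (F3) to the density $1_{\mathcal B}\gamma/\alpha$. This gives

$$
\Lambda\le CK-\frac12\sum_k\log(1-\delta_k).
$$

All $\delta_k$ are at least $4^{-a}$, so the right side is at most $C_a\Lambda_{\rm T}$ by (3).

*Part (ii).* Put $\lambda=e+\log(K/\alpha)$. It suffices to prove, for all convex criteria,

$$
\Lambda\le C_1+C(\log\lambda)^2\Lambda_{\rm T},\tag{14}
$$

with a universal $C_1$. Indeed, apply (14) to the product of $\lceil2C_1/\log2\rceil$ copies of $\mathcal B$. This multiplies $\Lambda$ and $\Lambda_{\rm T}$ by the same constant, and increases $\lambda$ by at most a constant factor. When $\alpha\le1/2$, the term $C_1$ can then be absorbed.

To prove (14), we may assume $\Lambda_{\rm T}\le\Lambda$. Rotate so that $\Delta$ is diagonal, and define

$$
\ell_k=\min\{\log(e/\delta_k),\lambda\},\qquad \Gamma=\sum_k\delta_k/\ell_k.
$$

If $\ell_k=\lambda$, then $\delta_k\le1/K$. Thus (3) gives

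$$
\Gamma\le C\Lambda_{\rm T}+1/\lambda,\qquad D\le C\lambda^2,\qquad \|\Delta\|^2\le C\Lambda_{\rm T}.\tag{15}
$$

We retain the transport notation of Section A.4.

*Step 1: bounding $\Lambda$ in terms of $H$.* Let $\|\cdot\|_{\mathcal B}$ be the gauge of $\mathcal B$. The function $t\mapsto\log\gamma(t\mathcal B)$ is concave and has derivative $D$ at one. Hence $\gamma\{(1+s)\mathcal B\}\le\alpha e^{Ds}$, and

$$
E\exp\{-2D(\|x\|_{\mathcal B}-1)_+\}=\int_0^\infty2De^{-2Ds}\gamma\{(1+s)\mathcal B\}\,ds\le2\alpha.\tag{16}
$$

For every $u$, we have $u^\top\Sigma u\le\sup_{y\in\mathcal B}(u^\top y)^2$. Thus $\mathcal B$ contains the image of the unit ball under $\Sigma^{1/2}$, and $x\mapsto\|\Sigma^{1/2}x\|_{\mathcal B}$ is 1-Lipschitz. By Anderson's inequality, this function is at most one with probability at least $\alpha$. Gaussian concentration gives

$$
E\|\Sigma^{1/2}x\|_{\mathcal B}\le1+(2\Lambda)^{1/2}.
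$$

Put $\varepsilon=\lambda^{-3}$ and $\tilde S=(1-\varepsilon)S+\varepsilon\Sigma^{1/2}x$. This map is injective. By (15), it satisfies $D\,E(\|\tilde S\|_{\mathcal B}-1)_+\le C$.

Change variables by $\tilde S$ in (16), and apply Jensen's inequality and (10). We obtain

$$
\Lambda\le C+E\sum_k\{g_k-1-\log g_k+(1-g_k)^2/2\},
$$

where $g_1\le\cdots\le g_K$ are the eigenvalues of $\tilde G=(1-\varepsilon)G+\varepsilon\Sigma^{1/2}$. They satisfy $\varepsilon(1-\delta_k)^{1/2}\le g_k\le1$.

If $g_k\ge1/2$, the $k$th summand is at most $C(1-g_k)^2$. Otherwise, it is at most

$$
3\log\lambda-\tfrac12\log(1-\delta_k)\le C(\log\lambda)(1-g_k)^2+Cp(\delta_k).
$$

Since $\|I-\tilde G\|^2\le\|H\|^2+\|\Delta\|^2$, we conclude that

$$
\Lambda\le C+C(\log\lambda)(E\|H\|^2+\Lambda_{\rm T}).\tag{17}
$$

*Step 2: approximating $F$ by finitely many values.* Let $\psi^*$ be the convex conjugate of $\psi$. Both functions are nonnegative, and

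$$
E\{\psi(x)+\psi^*(F)\}=E\,x^\top F=\operatorname{tr}EH\le D.
$$

Also, $\psi^*(u)\ge\|u\|^2/2$ because $H\preceq I$. The set $\mathcal C=\{u:\psi^*(u)\le\lambda^{14}\}$ therefore satisfies

$$
\sup_{u\in\mathcal C}\|u\|\le C\lambda^7,\qquad E\sup_{u\in\mathcal C}u^\top x\le E\psi+\lambda^{14}\le C\lambda^{14},\qquad \operatorname{pr}(F\notin\mathcal C)\le C\lambda^{-12}.
$$

By (F4), it contains a $\lambda^{-2}$-net $\mathcal U$ with $\log|\mathcal U|\le C\lambda^{32}$.

The function $\|F\|$ is 1-Lipschitz and has second moment at most $D$. Hence $E\|F\|^4\le C\lambda^4$. Let $\hat F$ be a nearest net point when $F\in\mathcal C$, and zero otherwise. The Cauchy–Schwarz inequality gives

$$
E\|F-\hat F\|^2\le C\lambda^{-4}.\tag{18}
$$

*Step 3: bounding $H$.* For $d\ge3$, let $\Pi_d$ project onto the coordinates with $\ell_k>40d\log\lambda$. Let $P_d$ be the degree-$(d-1)$ Hermite component of $\Pi_dF$. It vanishes when $d>\lambda$.

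By the Poincaré inequality and Lemma 2,

$$
E(u^\top P_d)^2\le E\|H\Pi_du\|^2\le u^\top\Pi_d\Delta\Pi_du\le e\lambda^{-40d}\|u\|^2.
$$

Hypercontractivity with exponent $\lambda^{32}$ now gives

$$
E\max_{u\in\mathcal U}|u^\top P_d|\le C\lambda^{16d+7-20d}\le C\lambda^{-4}.
$$

Together with (18), this yields

$$
E\|P_d\|^2=E\,F^\top P_d\le C\lambda^{-2}(E\|P_d\|^2)^{1/2}+C\lambda^{-4}.
$$

Consequently, $E\|P_d\|^2\le C\lambda^{-4}$.

Let $\hat\psi_{\mathbf n}$ be the orthonormal Hermite coefficients of $\psi$. For a multi-index $\mathbf n$, write $d=\sum_kn_k$ and $\omega=\sum_kn_k/\ell_k$. Parseval's identity and Lemma 2 give

$$
E\|H\|^2=\sum_{\mathbf n}d(d-1)\hat\psi_{\mathbf n}^2,\qquad
\sum_{\mathbf n}\omega(d-1)(d-2)\hat\psi_{\mathbf n}^2=\sum_k\frac{E\|\partial_kH\|^2}{\ell_k}\le\Gamma.
$$

We split the first sum into three parts.

- Terms with $d=2$ contribute $\|EH\|^2\le\|\Delta\|^2$.
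- Terms with $d\ge3$ and $\omega\ge1/(40\log\lambda)$ contribute at most $120\,\Gamma\log\lambda$.
- Every other nonzero term has $n_k\ge1$ for some coordinate in the range of $\Pi_d$. These terms contribute at most $\sum_{3\le d\le\lambda}d^2E\|P_d\|^2\le C/\lambda$.

By (15), $E\|H\|^2\le C(\log\lambda)(\Lambda_{\rm T}+1/\lambda)$. Substituting in (17) proves (14). ∎

### A.6. Proof of Corollary 2

Order the coordinates so that $\pi_1\ge\cdots\ge\pi_K$. Let $\mathcal B_n$ be the unit ball of the norm restricted to the first $n$ coordinates.

Following Bobkov (2011), maximize $\gamma(L\mathcal B_n)$ over $n\times n$ matrices with $\det L=t>0$. The maximum exists, because an unbounded sequence of such matrices places $L\mathcal B_n$ in arbitrarily thin slabs. Its value $f(t)$ satisfies $f(t)\le f(st)\le sf(t)$ for $s\ge1$. It is therefore continuous, with limits zero and one as $t\to0$ and $t\to\infty$.

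Choose $t$ with $f(t)=\alpha$. At a maximizer, differentiating along $e^{sQ}L$ gives $\operatorname{tr}(Q\Sigma)=0$ for every traceless $Q$. Thus the variance reductions on these $n$ coordinates have a common value $\delta_{(n)}$. Theorem 2(i) gives $\Lambda\le Cnp(\delta_{(n)})$, and inverting (3) gives

$$
\delta_{(n)}\ge c\min\{1,(\Lambda/n)\log(e+n/\Lambda)\}.
$$

Leave the other coordinates unrestricted. The resulting criteria have the required form, and their largest gain is $g=\max_n\delta_{(n)}\sum_{k\le n}\pi_k$. The preceding bound implies

$$
\sum_{k\le\Lambda}\pi_k\le Cg,\qquad \pi_k\le\frac{Cg}{\Lambda\log(e+k/\Lambda)}\quad(k>\Lambda).
$$

Now consider single-covariate tiers with reductions $\delta_k'$ and $\sum_kp(\delta_k')=\Lambda$. Treating the cases $\delta_k'\ge(\Lambda/k)^2$ and $\delta_k'<(\Lambda/k)^2$ separately gives

$$
\frac{\delta_k'}{\log(e+k/\Lambda)}\le Cp(\delta_k')+(\Lambda/k)^2\qquad(k>\Lambda).
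$$

Since $\sum_{k>\Lambda}(\Lambda/k)^2\le C\Lambda$, their gain satisfies $\sum_k\pi_k\delta_k'\le Cg$. ∎
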